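# Too Many Communities with Maximum Modularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kehagias and Pitsoulis showed, on graphs built from long paths, that Newman's modularity $Q_N$ can prefer a clustering with too many clusters. We prove that on sparse random graphs this overestimation is the rule, and we find when it stops. In every stochastic block model with positive edge probabilities and a large enough constant mean degree, every maximizer of $Q_N$ cuts the giant component into a *linear* number of clusters. This includes the Erdős–Rényi graph. When the mean degree $d$ grows and the $q$ planted blocks are visible at resolution $\gamma$, every maximizer has $q+ne^{-(c(\gamma)+o(1))d}$ clusters, up to rounding, with an explicit exponent $c(\gamma)$. Hence the true number of communities is found exactly above the sharp threshold $d=(\log n)/c(\gamma)$. The exponent jumps on both sides of Newman's value $\gamma=1$.

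## 1 Introduction

This paper is about the number of communities returned by *modularity maximization*. The method is popular in large part because this number need not be supplied. The *resolution limit* [8] shows that the answer can be too small. Kehagias and Pitsoulis [10] argued that it can also be too large, and constructed path-like graphs on which a finer clustering beats the natural one. Their examples leave two questions open. Does overestimation occur on typical graphs? And when can the returned number be trusted? We answer both for the stochastic block model, in which the true number of communities is well defined.

Section 2 fixes the notation. In Section 3 we explain how extra clusters arise, and we compute the exponent $c(\gamma)$ which governs their number.

In Section 4.1 we consider a model with $q$ blocks of any proportions, mean degree $d\to\infty$, and any resolution $\gamma$ at which the blocks are optimal for the expected graph. Theorem 4.3 gives the following picture.

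1. Every maximizer has $q$ main clusters and $ne^{-(c(\gamma)+o(1))d}$ extra ones. The count becomes correct at $d=(\log n)/c(\gamma)$.
2. Take $Q_N$, equal blocks, and edge probabilities $r\frac{\log n}{n}$ inside and $s\frac{\log n}{n}$ across blocks, with $r>s>0$. Then the threshold is
$$\frac{r+(q-1)s}{q}-\left(rs^{q-1}\right)^{1/q}=\frac12 .$$
3. Raising $\gamma$ slightly above one doubles the required degree. Lowering it slightly below one makes the count correct as soon as the isolated edges have disappeared.

In Section 4.2 we drop the assumption that the blocks can be found. They may be undetectable, disassortative or absent, so that no description of the maximizers is available. Theorem 4.6 shows nevertheless that, for $d_0\le d\le(\log n)/C$, every maximizer of $Q_N$ has at least $ne^{-Cd}$ clusters inside the giant component.

In Section 5 we compare these results with earlier work and say what remains open.

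## 2 Preliminaries

1. A graph $G=(V,E)$ has $n$ nodes, $m$ edges and adjacency matrix $A$. We write $e(S)$ for the number of edges inside $S\subseteq V$, and $e(S,T)$ for the number between disjoint sets. The sum of the degrees in $S$ is $\deg(S)$, and $\mu(S)=\deg(S)/2m$ is the *share* of $S$.

2. A *clustering* $\mathbf V=\{V_1,V_2,\dots\}$ is a partition of $V$. Its modularity at resolution $\gamma>0$ is [16, 17]
$$Q(\mathbf V,G;\gamma)=Q_f-\gamma Q_0,\qquad Q_f=\frac1m\sum_k e(V_k),\qquad Q_0=\sum_k\mu(V_k)^2 .$$
Newman's modularity $Q_N$ is the case $\gamma=1$. We work with the *score* $F=mQ$, taken to be $0$ if $m=0$. A *maximizer* maximizes $F$ over clusterings of all sizes.

3. Isolated nodes do not affect $F$, and we ignore them when describing clusters. In particular, $K(\mathbf V)$ is the number of clusters of positive degree.

4. A *block model* is given by a positive probability vector $\pi$ on $\{1,\dots,q\}$, a symmetric matrix $M$ with positive entries and $\sum_{a,b}\pi_a\pi_bM_{ab}=1$, and a mean degree $d=d(n)$. The nodes receive independent labels $\sigma_v\sim\pi$. Given the labels, each pair $uv$ is an edge independently with probability $\bar A_{uv}=dM_{\sigma_u\sigma_v}/n$. The case $q=1$ is the Erdős–Rényi graph. We let $\Lambda$ be a constant with $1/\Lambda\le M_{ab}\le\Lambda$ and $\pi_a\ge1/\Lambda$ for all $a,b$.

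5. "Whp" means with probability tending to one as $n\to\infty$. We always condition on the labels. We assume, as holds whp, that the *blocks* $W_a=\{v:\sigma_v=a\}$ have sizes $\pi_an+O(n^{2/3})$.

6. We define $\bar A$ on the diagonal by the same formula, and put $\lambda_v=\sum_u\bar A_{uv}$, $\lambda(S)=\sum_{v\in S}\lambda_v$ and $\lambda=\lambda(V)$. The modularity matrices of the graph and of the expected graph are
$$B_{uv}=A_{uv}-\gamma\frac{\deg(u)\deg(v)}{2m},\qquad \bar B_{uv}=\bar A_{uv}-\gamma\frac{\lambda_u\lambda_v}{\lambda}.$$
For a matrix $Z$ let $Z(S)=\sum_{u,v\in S}Z_{uv}$. Then $F(\mathbf V)=\frac12\sum_kB(V_k)$.

7. Let $\|Z\|_\beta$ be the maximum of $|x^{\top}Zy|$ over vectors $x,y\in\{0,\pm1\}^n$ with at most $\beta n$ nonzero entries each. We write $\|Z\|$ when $\beta=1$; this also bounds $|x^\top Zy|$ for $x,y\in[-1,1]^n$. If $S_1,S_2,\dots$ are disjoint sets of total size at most $\beta n$, then
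$$\Big|\sum_jZ(S_j)\Big|\le\|Z\|_\beta .\tag{1}$$
Indeed, the sum is the mean of $x^\top Zx$ when $x$ equals an independent random sign on each $S_j$ and zero elsewhere.

The inequalities of Chernoff, Bernstein and Efron–Stein can be found in [5].

## 3 An Interpretation of Overestimation

### 3.1 Affinities

The *affinity* of two disjoint node sets is the change in score caused by merging them:
$$\alpha(S,T)=e(S,T)-\gamma\deg(S)\,\mu(T).$$
Up to a constant, $F(\mathbf V)$ is the sum of $\alpha(u,v)$ over pairs of nodes in the same cluster. The following facts are standard [6, 14].

**Lemma 3.1.** *In a maximizer:*

*(a) any two clusters have affinity at most $0$;*

*(b) a node $v$ in a cluster $C$ has $\alpha(v,C\setminus v)\ge\alpha(v,C')$ for every other cluster $C'$;*

*(c) every cluster is connected;*

*(d) if $\gamma\le1$, every cluster of positive degree contains an edge.*

**Proof.** If (a), (b) or (c) fails, then merging, moving or splitting, respectively, raises the score. If a cluster $S$ of positive degree contains no edge, its affinities to the other clusters sum to $\deg(S)\left(1-\gamma(1-\mu(S))\right)$. For $\gamma\le1$ this is positive, contradicting (a). ∎

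### 3.2 The Expected Graph

On the scale of large sets, $G$ behaves like its expectation.

**Lemma 3.2.** *Let $d\to\infty$. There is $C_1=C_1(\Lambda)$ such that, for every fixed $\beta\in(0,1]$, whp*
$$\|A-\bar A\|_\beta\le C_1\beta^{5/4}n\sqrt d .$$
*In particular, whp $\sum_v|\deg(v)-\lambda_v|=O(n\sqrt d)$ and $\|B-\bar B\|=O(n\sqrt d)$.*

**Proof.** Fix $x,y$. Up to a diagonal term $O(d)$, the quantity $x^\top(A-\bar A)y$ is a sum of independent centered terms, bounded by $2$, with total variance at most $4\Lambda\beta^2nd$. By Bernstein's inequality it violates the bound with probability at most $2\exp(-C_1^2\sqrt\beta\,n/9\Lambda)$. There are at most $(2e/\beta)^{2\beta n}\le e^{4\sqrt\beta\,n}$ pairs $x,y$, so a union bound gives the first claim.

The choice $\beta=1$, $y=\mathbf 1$ gives the bound on the degrees. Since $\lambda$ has order $dn$, the rank one parts of $B$ and $\bar B$ then differ by $O(n\sqrt d)$ in norm. ∎

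Now fix $\pi$ and $M$, and define
$$\delta_a=\sum_bM_{ab}\pi_b,\qquad p_a=\pi_a\delta_a,\qquad P_{ab}=\frac{M_{ab}\pi_b}{\delta_a},\qquad\omega_{ab}=\frac{M_{ab}}{\delta_a\delta_b}=\frac{P_{ab}}{p_b}.$$
Thus $W_a$ has share about $p_a$. Its nodes have about $\delta_ad$ neighbors, of which a fraction $P_{ab}$ lie in $W_b$. We call $\gamma>0$ *admissible* if
$$\omega_{ab}<\gamma\ \text{ for all }a\ne b,\qquad\text{and}\qquad\gamma<\omega_{aa}\ \text{ for all }a .$$
If one of these inequalities is strictly reversed, then merging two blocks, or halving one, gains order $dn$ in score. So, endpoints aside, the admissible resolutions are the only ones at which the blocks can be found.

### 3.3 Neutral Nodes

Let $X_b(v)$ be the number of neighbors of $v$ in $W_b$. The affinity of $v$ to $W_b$ is roughly
$$Y_b(v)=X_b(v)-\gamma p_b\deg(v),\qquad\text{and}\qquad\sum_bY_b(v)=(1-\gamma)\deg(v).$$
Extra clusters should consist of *neutral* nodes, which are attracted to no block. The sum rule suggests three regimes.

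- For $\gamma>1$, a single node can be repelled by all the blocks.
- For $\gamma=1$, the neighbors of a neutral node must be spread almost exactly in the proportions $p_b$. By Lemma 3.1(d), two adjacent such nodes are needed.
- For $\gamma<1$, two are needed again, and they must have almost no neighbors.

Accordingly, let
$$D_a(\gamma)=\min\Big\{\sum_by_b\log\frac{y_b}{P_{ab}}\ :\ y\text{ a probability vector},\ y_b\le\gamma p_b\text{ for all }b\Big\},$$
which is $+\infty$ when $\gamma<1$, and define
$$I(\gamma)=\min_a\delta_a\left(1-e^{-D_a(\gamma)}\right),\qquad c(\gamma)=\begin{cases}2I(\gamma)&\text{if }\gamma\le1,\\ I(\gamma)&\text{if }\gamma>1.\end{cases}\tag{2}$$
For admissible $\gamma$ we have $P_{aa}>\gamma p_a$, so $c(\gamma)>0$.

For $x\in[0,\infty)^q$ put $|x|=\sum_bx_b$ and
$$h_a(x)=\sum_b\Big(x_b\log\frac{x_b}{\delta_aP_{ab}}-x_b+\delta_aP_{ab}\Big).$$
Let $v\in W_a$ and $d\to\infty$. The $X_b(v)$ are independent binomial variables. For a fixed nonempty closed set $N$, the Chernoff bound gives
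$$\Pr\left(X(v)/d\in N\right)\le e^{-(\inf_Nh_a-o(1))d}.\tag{3}$$
If $d=O(\log n)$ and $\kappa$ is a nonnegative integer vector with $\kappa/d\to x$, Stirling's formula gives
$$\Pr\left(X(v)=\kappa\right)=e^{-(h_a(x)+o(1))d}.\tag{4}$$
Both estimates remain true if boundedly many nodes are left out of the counts.

**Lemma 3.3.** *Let $N_\eta=\{x\ge0:x_b\le\gamma p_b|x|+\eta\text{ for all }b\}$. Then $\min_a\min_{N_\eta}h_a$ equals $I(\gamma)$ at $\eta=0$, and tends to $I(\gamma)$ as $\eta\downarrow0$.*

**Proof.** If $\gamma<1$, then $N_0=\{0\}$ and $h_a(0)=\delta_a$. Otherwise $N_0$ consists of the points $ty$, where $t\ge0$ and $y$ is a probability vector with $y\le\gamma p$. Writing $D=\sum_by_b\log(y_b/P_{ab})$, we have
$$h_a(ty)=t\log(t/\delta_a)-t+\delta_a+tD.$$
The minimum over $t$ is $\delta_a(1-e^{-D})$, attained at $t=\delta_ae^{-D}$. This proves the first claim. The second holds because each $h_a$ is continuous and has compact sublevel sets. ∎

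## 4 Maximizers with Too Many Clusters

### 4.1 First Case: Visible Blocks

In this subsection $\pi$, $M$ and an admissible $\gamma$ are fixed, and $d\to\infty$. We need two lemmas on the shape of a maximizer.

**Lemma 4.1.** *Whp every maximizer has distinct clusters $V_1,\dots,V_q$ such that the set $D=\{v:v\notin V_{\sigma_v}\}$ has size $o(n)$. Moreover $\deg(D)=o(dn)$ and $\mu(V_b)=p_b+o(1)$ for $b\le q$.*

**Proof.** Put $x_{ka}=|V_k\cap W_a|/n$. By (1) and Lemma 3.2, uniformly over all clusterings,
$$\frac{2F(\mathbf V)}{dn}=\sum_{a,b}\delta_a\delta_b(\omega_{ab}-\gamma)\sum_kx_{ka}x_{kb}+o(1).$$
The coefficients are positive for $a=b$ and negative for $a\ne b$. A maximizer scores at least as much as the clustering into blocks. It therefore has $\sum_kx_{ka}^2=\pi_a^2-o(1)$, and $\sum_kx_{ka}x_{kb}=o(1)$ for $a\neq b$. So almost all of each block lies in one cluster, and these $q$ clusters are distinct. The claims on degrees follow from Lemma 3.2. ∎

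We call $V_1,\dots,V_q$ the *main* clusters and the others *extra*. All extra clusters lie in $D$.

Call $v\in W_a$ *typical* if $|X_b(v)-\delta_aP_{ab}d|\le\xi d$ for all $b$, and *atypical* otherwise. At the center of this range $Y_b(v)=\delta_ap_b(\omega_{ab}-\gamma)d$. We can therefore fix $\xi>0$ so small that every typical $v\in W_a$ satisfies
$$Y_a(v)\ge\xi d,\qquad Y_b(v)\le0\quad(b\ne a).\tag{5}$$
A node is atypical with probability $e^{-\Omega(d)}$.

Given a maximizer and constants $\eta$ and $T'$, call a node *crowded* if it has at least $\eta d$ neighbors in $D$. Call it *exceptional* if it is crowded or has degree greater than $T'd$.

**Lemma 4.2.** *For every $\eta\in(0,\xi/4)$ and $T>0$ there is $T'$ such that whp every maximizer satisfies the following.*

*(a) Every node of an extra cluster is exceptional or has $X(v)/d\in N_{3\eta}$.*

*(b) Every node of $D$ is atypical or crowded.*

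*(c) The exceptional nodes have total degree at most $ne^{-Td}$.*

*(d) If $d=O(\log n)$, then $\mu(V_b)=p_b+o(1/d)$ for $b\le q$.*

**Proof.** Choose $T'$ so large that typical nodes have degree at most $T'd$, and the nodes of greater degree have expected total degree at most $ne^{-2Td}$.

Suppose $v$ is not exceptional. The sets $V_b$ and $W_b$ differ only inside $D$. So for large $n$,
$$|\alpha(v,V_b\setminus v)-Y_b(v)|\le2\eta d\quad(b\le q),\qquad\alpha(v,C\setminus v)\le\eta d\quad(C\text{ extra}).$$
With Lemma 3.1(b) this gives (a). With (5) as well, it gives (b).

For (c), let $H$ be the set of crowded nodes, and $H_0$ the set of nodes with at least $\eta d/2$ atypical neighbors. Fix an integer $j$. Every node of $H_0$ has $j$ atypical neighbors. If we ignore the edges among these $j+1$ nodes, the counts of the $j$ neighbors become independent, and each still deviates by $\xi d/2$. Hence, for $j$ large enough,
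$$\mathbb E|H_0|\le n\left(\Lambda d\,e^{-\Omega(d)}\right)^j\le ne^{-2Td}.$$

Next we check that small sets are sparse. Put $t=\eta d/8$. The probability that some set of size $s$ spans at least $ts$ edges is at most
$$\left[\frac{en}{s}\Big(\frac{4e\Lambda s}{\eta n}\Big)^{t}\right]^s .$$
The sum of these bounds over $1\le s\le\eta n/(8e\Lambda)$ tends to zero. By Lemma 4.1, $|H|\le\deg(D)/\eta d=o(n)$, so whp $e(H)\le\eta d|H|/8$.

By (b), every node of $H\setminus H_0$ has at least $\eta d/2$ neighbors in $H$. It follows that $|H\setminus H_0|\le|H|/2$, and so $|H|\le2|H_0|$. Markov's inequality and the choice of $T'$ now give (c).

The atypical nodes have expected total degree $o(n)$. So (b) and (c) give $\deg(D)=o(n)$, and thus $\mu(V_b)=\mu(W_b)+o(1/d)$. Since whp $\mu(W_b)=p_b+O(n^{-1/3})$, we obtain (d). ∎

**Theorem 4.3.** *Fix a block model $(\pi,M)$, an admissible $\gamma$ and $\varepsilon>0$. Let $d\to\infty$, and let $c=c(\gamma)$ be given by (2). Then whp every maximizer $\mathbf V$ of $Q(\cdot,G;\gamma)$ satisfies*
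$$\left\lfloor ne^{-(c+\varepsilon)d}\right\rfloor\le K(\mathbf V)-q\le ne^{-(c-\varepsilon)d}.$$
*In particular, whp $K(\mathbf V)=q$ if $d\ge(1+\varepsilon)(\log n)/c$. If $d/\log n\to\tau<1/c$, then whp $K(\mathbf V)=n^{1-c\tau+o(1)}$.*

**Proof.** Write $I=I(\gamma)$. By Lemma 3.3, we can choose $\eta<\xi/4$ so that $h_a>I-\varepsilon/5$ on $N_{4\eta}$ for every $a$. Apply Lemma 4.2 with $T=c+2\varepsilon$.

*Upper bound.* At most $ne^{-Td}$ extra clusters contain an exceptional node. In every other extra cluster, all nodes have $X(v)/d\in N_{3\eta}$. By (3), the expected number of such nodes is at most $ne^{-(I-\varepsilon/4)d}$. For $\gamma>1$, Markov's inequality completes the bound.

For $\gamma\le1$, each such cluster contains an edge, by Lemma 3.1(d). If this edge is ignored, the count vectors of its two ends are independent and lie in $dN_{4\eta}$. The expected number of such edges is at most $\Lambda dn\,e^{-2(I-\varepsilon/4)d}$, and we again use Markov's inequality.

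*Lower bound.* We may assume $ne^{-(c+\varepsilon)d}\ge1$, so that $d=O(\log n)$. Let $a$ attain the minimum in (2), and let $x$ minimize $h_a$ on $N_0$. Put $s=2$ if $\gamma\le1$, and $s=1$ if $\gamma>1$. We choose a nonnegative integer vector $\kappa$ such that, for a constant $\theta>0$,
$$\kappa_b-\gamma p_b\left(|\kappa|+s-1\right)\le-\theta\qquad\text{for all }b.\tag{6}$$

- If $\gamma<1$, take $\kappa=0$.
- If $\gamma=1$, then $x=|x|p$. Put $\theta=\frac12\min_bp_b$. Consider the integers $j$ for which every $jp_b$ is within $\theta$ of an integer. They have bounded gaps, because a rotation of a torus is uniformly recurrent. Take such a $j=|x|d+O(1)$, and let $\kappa_b$ be the integer nearest to $jp_b$. Since $q\theta<1$, we have $|\kappa|=j$, and (6) follows.
- If $\gamma>1$, take $\kappa_b=\lfloor(x_b+\zeta p_b)d\rfloor$, where $\zeta>0$ is so small that $h_a(x+\zeta p)<I+\varepsilon/2$. The left side of (6) then tends to $-\infty$.

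A *seed* is a connected set $Z$ of $s$ nodes of $W_a$, each of which has exactly $\kappa_b$ neighbors in $W_b\setminus Z$ for every $b$. Let $J$ be the number of seeds. By (4),
$$\mathbb EJ\ge ne^{-(c+\varepsilon/2)d}\to\infty .$$

Given that $Z$ is a seed, the expected number of its atypical neighbors outside $Z$ is $O(d)e^{-\Omega(d)}=o(1)$. By (5) and (6), the nodes of a seed are atypical. So the expected number of other seeds meeting $Z$ is also $o(1)$.

Two disjoint sets are both seeds with probability $1+o(1)$ times the product of their probabilities. Indeed, the two events share at most four node pairs, and each pair is an edge with probability $O(d/n)$. Such an edge raises the conditional probability of either event by at most a bounded factor. Chebyshev's inequality now shows that $J/\mathbb EJ\to1$ in probability.

Discard every seed which has an atypical or crowded neighbor outside itself. Whp atypical neighbors remove $o(\mathbb EJ)$ seeds. Crowded neighbors remove at most $O(d)\,ne^{-Td}=o(\mathbb EJ)$. Hence more than $ne^{-(c+\varepsilon)d}$ seeds remain.

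We claim that each remaining seed $Z$ is a cluster of $\mathbf V$. By Lemma 4.2(b), all its outside neighbors lie in their own main clusters. For $u\in Z$ and $b\le q$, Lemma 4.2(d) and (6) give
$$\alpha(u,V_b\setminus Z)=\kappa_b-\gamma\left(|\kappa|+s-1\right)\left(p_b+o(1/d)\right)<0.$$
If $C$ is an extra cluster, then $u$ has no neighbor in $C\setminus Z$. So $\alpha(u,C\setminus Z)<0$ unless $\deg(C\setminus Z)=0$. Finally, if $s=2$, the two nodes of $Z$ have affinity $1-o(1)$ to each other. Hence making $Z$ a cluster strictly raises the score, unless it is one already. ∎

Let us specialize to $q$ equal blocks, with $M_{aa}=M_{\rm in}$ and $M_{ab}=M_{\rm out}<M_{\rm in}$ for $a\ne b$. The admissible range is $M_{\rm out}<\gamma<M_{\rm in}$, which contains $1$. Formula (2) becomes
$$c(\gamma)=\begin{cases}2&\text{if }\gamma<1,\\[2pt] 2-2\left(M_{\rm in}M_{\rm out}^{\,q-1}\right)^{1/q}&\text{if }\gamma=1,\\[2pt] 1-\left(\dfrac{M_{\rm in}}{\gamma}\right)^{\gamma/q}\left(\dfrac{q-M_{\rm in}}{q-\gamma}\right)^{1-\gamma/q}&\text{if }\gamma>1.\end{cases}$$
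The middle line gives the threshold stated in the Introduction. Table 1 shows an example.

| Row | Resolution $\gamma$ | $c(\gamma)$ | Threshold for $d/\log n$ |
|---|---|---|---|
| 1 | $4/7<\gamma<1$ | 2 | 0.50 |
| 2 | $1$ | 0.3838 | 2.61 |
| 3 | $\gamma\downarrow1$ | 0.1919 | 5.21 |
| 4 | $1.2366$ | 0.1306 | 7.66 |
| 5 | $2$ | 0.0103 | 97.5 |

**Table 1.** Thresholds for the correct number of clusters when $q=4$, $M_{\rm in}=16/7$ and $M_{\rm out}=4/7$.

Row 4 is the resolution $(M_{\rm in}-M_{\rm out})/\log(M_{\rm in}/M_{\rm out})$, at which modularity corresponds to the likelihood [15]. In this model every node can be labeled correctly once $d/\log n$ exceeds $7$ [1]. So between $7$ and $7.65$ the blocks can be recovered exactly, and yet the likelihood resolution returns polynomially many clusters.

### 4.2 Second Case: Arbitrary Blocks

We now take $\gamma=1$ and assume nothing about $\pi$ and $M$ beyond the bounds involving $\Lambda$. They may depend on $n$.

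The extra clusters will come from dangling paths. Fix an integer $L$. A *tail* is a path $v,z_1,\dots,z_L$ in which $z_L$ has degree one and the other $z_i$ have degree two. The node $v$ is its *root*. A clustering *cuts* the tail if one of its $L$ edges joins different clusters.

If the root lies in a cluster whose share is well above $1/L$, then cutting off the tail raises the score. But tails are rare, and a maximizer might manage to place all their roots in clusters of small share. Our task is to exclude this without knowing the maximizer.

Let $t(\mathbf V)$ be the number of tails cut by $\mathbf V$, and define
$$F_1=F-t,\qquad f=\max_{\mathbf V}F(\mathbf V),\qquad f_1=\max_{\mathbf V}F_1(\mathbf V).$$
Each edge lies in at most two tails, and each node is a non-root node of at most two tails. So, for a fixed clustering, adding an edge to the graph changes $t$ by at most $4$. It changes $F$ by at most $2$, and hence $F_1$ by at most $6$.

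The next two lemmas hold for any labeling in which every block has at least $n/3\Lambda$ nodes.

**Lemma 4.4.** *There is $\rho=\rho(\Lambda)>0$ such that, if $d\to\infty$ and $d\le\log n$, then whp every clustering with $F\ge f-n$ has two clusters of share at least $\rho$.*

**Proof.** Implicit constants depend only on $\Lambda$. The rows of $B$ sum to zero, so every set $S$ satisfies
$$B(S)=B(V\setminus S)=F(\{S,V\setminus S\})\le f.\tag{7}$$

We first show that whp $f=\Omega(n\sqrt d)$. Inside one block take disjoint sets $S_1,S_2$ of the same even size, at least $n/7\Lambda$. Let $x$ be $1$ on half of $S_1$ and $-1$ on the other half. For $v\in S_2$, let $x_v$ be the sign of $\sum_{u\in S_1}A_{uv}x_u$, with ties decided by a coin. Put $x=0$ elsewhere.

The sums just used are independent and symmetric, with mean absolute value $\Omega(\sqrt d)$. The edges inside $S_1$ and inside $S_2$ are independent of $x$, and whp contribute $o(n)$ to $x^\top Ax$. So $x^\top Ax=\Omega(n\sqrt d)$. Lemma 3.2 gives $\sum_vx_v\deg(v)=O(n\sqrt d)$, and hence $x^\top Bx=\Omega(n\sqrt d)$.

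Replace the zeros of $x$ by random signs. On average this lowers $x^\top Bx$ by at most $\sum_v\deg(v)^2/2m\le n$. For a sign vector with positive set $S$ we have $x^\top Bx=4B(S)$. So (7) gives $f=\Omega(n\sqrt d)$.

Now take any clustering, and let $\mathcal C$ be its set of clusters of share less than $\rho$. By Lemma 3.2, each $C\in\mathcal C$ has $\lambda(C)\le2\rho\lambda$ and at most $\beta n$ nodes, where $\beta=2\Lambda^2\rho$. We estimate $\sum_{C\in\mathcal C}B(C)$ in three parts.

- Pack $\mathcal C$ into at most $1/\beta+1$ groups, each with at most $2\beta n$ nodes. By (1) and Lemma 3.2,
$$\sum_{C\in\mathcal C}(A-\bar A)(C)\le O(\rho^{1/4})\,n\sqrt d .$$
- Since $\sum_v|\deg(v)-\lambda_v|=O(n\sqrt d)$,
$$\sum_{C\in\mathcal C}\left|\frac{\deg(C)^2}{2m}-\frac{\lambda(C)^2}{\lambda}\right|=O(\rho)\,n\sqrt d .$$
- For $C\in\mathcal C$ let $j=\lfloor n/(3\Lambda|C|)\rfloor$. There is a set $C'$ with exactly $j$ times as many nodes as $C$ in each block. Since $\bar B_{uv}$ depends only on the labels, (7) gives
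$$j^2\bar B(C)=\bar B(C')\le f+O(n\sqrt d)=O(f).$$
Hence $\sum_{C\in\mathcal C}\bar B(C)\le O(f)\sum_{C\in\mathcal C}(|C|/n)^2=O(\rho)f$.

Together these give $\sum_{C\in\mathcal C}B(C)\le O(\rho^{1/4})f$. If at most one cluster lies outside $\mathcal C$, then (7) yields $F\le\left(\frac12+O(\rho^{1/4})\right)f$. For small $\rho$ this is less than $f-n$. ∎

Fix $R>0$. Call a node $v$ *anchored* if $m\ge n$ and the cluster of $v$ has share at least $\rho/4$ in *every* clustering with $F_1\ge f_1-R$.

The next lemma is the main step. If two nearly optimal clusterings treated $v$ very differently, the freedom to choose between them would make new random edges at $v$ unusually valuable. But new random edges look like old ones, so they cannot be worth more.

**Lemma 4.5.** *For all $\Lambda,L,R$ there is $d_1$ such that, whenever $d_1\le d\le\log n$, the expected number of anchored nodes is at least $\rho n/2\Lambda^2$.*

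**Proof.** It suffices to consider an arbitrary sequence of models with $d\to\infty$ and $d\le\log n$. Put $\theta=\rho^3/120$ and $k=\lceil(R+1)/\theta\rceil$.

For a clustering $\mathbf U$, let $\mu_{\mathbf U}(w)$ be the share of the cluster of $w$. Adding an edge $vw$ to the graph changes $F(\mathbf U)$ by $\ell_{\mathbf U}(v,w)+O(1/m)$, where
$$\ell_{\mathbf U}(v,w)=\mathbf 1[v,w\text{ in the same cluster}]-\mu_{\mathbf U}(v)-\mu_{\mathbf U}(w)+Q_0(\mathbf U).$$
We have $|\ell_{\mathbf U}|\le2$. Also, $\ell_{\mathbf U}(v,\cdot)$ has mean zero under the probability measure $\mu$.

Independently of $G$, pick a node $v$ with probability $\lambda_v/\lambda$. Then pick $w_1,\dots,w_k$ independently, each equal to $w$ with probability $\bar A_{vw}/\lambda_v$. Let $G^+$ be $G$ with the edges $vw_i$ added. By a fixed rule, choose a maximizer $\mathbf V$ of $F_1$ on $G$, and a maximizer $\mathbf V^+$ on $G^+$.

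With probability $1-o(1)$ we have added $k$ distinct new edges, $m\ge n$, and the nodes $v,w_i$ all had degree at least three in $G$. In this case $G$ and $G^+$ have the same tails. The difference $\Delta=f_1(G^+)-f_1(G)$ is bounded by $6k$, so the remaining cases change its expectation by $o(1)$.

*Step 1: an upper bound on $\mathbb E\Delta$.* Using $\mathbf V^+$ as a clustering of $G$ gives
$$\mathbb E\Delta\le k\,\mathbb E\,\ell_{\mathbf V^+}(v,w_1)+o(1).$$
Given distinct $v,w_1,\dots,w_k$, the graph $G^+$ has the law of $G$ conditioned to contain the edges $vw_i$. Therefore
$$\mathbb E\,\ell_{\mathbf V^+}(v,w_1)=\frac1\lambda\,\mathbb E\sum_{u,w}A_{uw}\,\ell_{\mathbf V}(u,w)\prod_{i=1}^{k-1}\frac{\deg(u)-i}{\lambda_u}+o(1).$$
Since $\deg(u)/\lambda_u\to1$ in all moments, the product can be replaced by one.

Next, $\big|\sum_{u,w}(A_{uw}-\bar A_{uw})\ell_{\mathbf V}(u,w)\big|\le4\|A-\bar A\|$. Here (1) handles the first term of $\ell_{\mathbf V}$, and the other three terms have rank one. Lemma 3.2 and the trivial bound $\|A-\bar A\|\le2m+\lambda$ give $\mathbb E\|A-\bar A\|=o(\lambda)$. So $A$ can be replaced by $\bar A$, and we obtain
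$$\mathbb E\Delta\le k\,\mathbb E\,\ell_{\mathbf V}(v,w_1)+o(1).\tag{8}$$

*Step 2: a lower bound on $\mathbb E\Delta$.* Since $t\le n$, we have $F(\mathbf V)\ge f-n$. So Lemma 4.4 applies to $\mathbf V$. Let $\mathcal E$ be the event that:

- $G$ satisfies the conclusions of Lemmas 3.2 and 4.4;
- the cluster $S$ of $v$ in $\mathbf V$ has share at least $\rho$;
- $v$ is not anchored.

On $\mathcal E$, choose a clustering $\mathbf U$ with $F_1(\mathbf U)\ge f_1-R$ in which the cluster $C$ of $v$ has share less than $\rho/4$. The choice depends only on $G$ and $v$. Put $g=\ell_{\mathbf U}(v,\cdot)-\ell_{\mathbf V}(v,\cdot)$. Using the better of $\mathbf V$ and $\mathbf U$ as a clustering of $G^+$ gives
$$\mathbb E\Delta\ge k\,\mathbb E\,\ell_{\mathbf V}(v,w_1)+\mathbb E\Big[\mathbf 1_{\mathcal E}\Big(\sum_{i=1}^kg(w_i)-R\Big)_+\Big]-o(1).\tag{9}$$

*Step 3: on $\mathcal E$, the function $g$ is often positive.* Let $S'\ne S$ be a cluster of $\mathbf V$ with share at least $\rho$. For $w\in S\setminus C$ and $w'\in S'\setminus C$,
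$$g(w')-g(w)=1-\mu(S)+\mu(S')+\mu_{\mathbf U}(w)-\mu_{\mathbf U}(w').$$
Fix $w'$. If $\mu_{\mathbf U}(w')\le1-\mu(S)+\rho/2$, the difference is at least $\rho/2$ for all $w\in S\setminus C$. Otherwise, the $\mathbf U$-cluster of $w'$ meets $S\setminus C$ in a set of share greater than $\rho/2$. For $w$ in this set the last two terms cancel, and the difference is at least $\rho$.

In both cases, a set of nodes $w$ of share at least $\rho/2$ gives a difference of at least $\rho/2$. Since $\mu(S'\setminus C)\ge3\rho/4$, the mean of $|g(w')-g(w)|$ under $\mu\times\mu$ is at least $3\rho^3/16$. As $g$ has mean zero, its positive part has mean at least $3\rho^3/64>5\theta$. As $g\le4$, the set $\Gamma=\{w:g(w)\ge\theta\}$ has share at least $\theta$.

By Lemma 3.2, $|\Gamma|\ge\theta n/2\Lambda^2$. So each $w_i$ falls in $\Gamma$ with probability at least $\theta/2\Lambda^4$. If they all do, then $\sum_ig(w_i)-R\ge1$. Comparing (8) with (9) gives
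$$\Pr(\mathcal E)\,(\theta/2\Lambda^4)^k\le o(1).$$
Thus $\Pr(\mathcal E)\to0$. By Lemmas 3.2 and 4.4, $v$ lies in a cluster of $\mathbf V$ of share at least $\rho$ with probability at least $\rho-o(1)$. So $v$ is anchored with probability at least $\rho-o(1)$. No node is picked with probability greater than $\Lambda^2/n$, and the lemma follows. ∎

**Theorem 4.6.** *For every $\Lambda$ there are constants $d_0$, $C$ and $L$ with the following property. Take any block model with $\pi_a\ge1/\Lambda$, $1/\Lambda\le M_{ab}\le\Lambda$ and $d_0\le d\le(\log n)/C$. Then whp every maximizer of $Q_N$ has at least $ne^{-Cd}$ clusters inside the giant component, each with at most $L$ nodes.*

*In particular, the giant component is cut into $\Theta(n)$ clusters if $d\ge d_0$ is constant, and into $n^{1-o(1)}$ clusters if $d_0\le d=o(\log n)$.*

**Proof.** Put $L=\lceil20/\rho\rceil$, $R=12L$ and $C=5L\Lambda$, and take $d_0$ large. We show that $f-f_1$ is large, first in expectation and then whp. Let $\mathbf V_1$ maximize $F_1$ on $G$.

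Fix distinct nodes $v,z_1,\dots,z_L$, and put $Z=\{z_1,\dots,z_L\}$. They form a tail with probability at least
$$\Big(\frac{d}{\Lambda n}\Big)^L\Big(1-\frac{\Lambda d}{n}\Big)^{Ln}\ge n^{-L}e^{-2L\Lambda d}.$$
This event is independent of the graph $G-Z$. That graph is a block model on $n-L$ nodes, to which Lemma 4.5 applies.

Suppose that the nodes form a tail and that $v$ is anchored in $G-Z$. We claim that $\mathbf V_1$ cuts this tail. The two graphs differ by $L$ edges, so the restriction of $\mathbf V_1$ is within $12L=R$ of the maximum of $F_1$ on $G-Z$. Hence the cluster of $v$, without $Z$, has share at least $\rho/4$ in $G-Z$, and at least $\rho/5$ in $G$. If the tail were not cut, making $Z$ a separate cluster would raise $F$ by at least
$$(2L-1)\rho/5-1\ge3.$$
It would raise $t$ by at most $2$. This contradicts the choice of $\mathbf V_1$, and proves the claim.

We have $f\ge F(\mathbf V_1)=f_1+t(\mathbf V_1)$. Summing over $v,z_1,\dots,z_L$ and using Lemma 4.5, we get
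$$\mathbb E(f-f_1)\ge\mathbb E\,t(\mathbf V_1)\ge\frac{\rho}{3\Lambda^2}\,ne^{-2L\Lambda d}.$$
One edge changes $f-f_1$ by at most $8$. The Efron–Stein inequality therefore gives $\operatorname{Var}(f-f_1)=O(dn)$. Since $e^{4L\Lambda d}\le n^{4/5}$, Chebyshev's inequality shows that whp $f-f_1$ is at least half its mean. For large $d_0$ this gives
$$f-f_1\ge ne^{-Cd}.\tag{10}$$

Now let $\mathbf V$ be any maximizer of $Q_N$. Then $f_1\ge F(\mathbf V)-t(\mathbf V)=f-t(\mathbf V)$. By (10), $\mathbf V$ cuts at least $ne^{-Cd}$ tails.

It remains to locate them. For $j\le n/2$, counting spanning trees shows that the expected number of components with $j$ nodes is at most $n\left(e\Lambda d\,e^{-d/2\Lambda}\right)^j\le ne^{-2j}$. So whp every component other than the giant has at most $\log n$ nodes. By Lemma 3.1(a), two clusters joined by an edge have degrees whose product is at least $2m$. By Lemma 3.1(c), they must then lie in the giant component.

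So every cut tail lies in the giant, where different tails have disjoint sets $Z$. The cluster of the last node of a cut tail is connected, and is therefore contained in $Z$. This gives one cluster of at most $L$ nodes for each cut tail. ∎

## 5 Discussion and Related Work

Theorems 4.3 and 4.6 confirm the doubts raised in [10] about $Q_N$ as a criterion for the number of clusters. They concern the maximizers themselves, and need no special construction. The number of clusters is driven by $n$ and $d$, and exceeds the number of blocks by a polynomial factor until the degree has order $\log n$. Theorem 4.3 also gives a remedy. For admissible $\gamma<1$ the exponent is $2\min_a\delta_a$, which is that of the isolated edges. No method with connected clusters can do better.

The extra clusters are small. In the setting of Theorem 4.3 they cover $o(n)$ nodes, so a user who discards all clusters of small share recovers $q$. This is why they are invisible to the known consistency results. Bickel and Chen [4], and Zhao, Levina and Zhu [18], treat the number of clusters as given. Bhamidi et al. [3] show that nearly optimal clusterings are close to the planted one. Lemma 4.1 is a statement of this known kind. The thresholds of Abbe and Sandon [1] concern the exact recovery of all labels. They involve the same functions $h_a$, but their critical event is a tie between two blocks, whereas ours involves all the blocks at once.

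That random graphs have clusterings of high modularity was observed in [9]. Reichardt and Bornholdt [17] predicted that about five clusters are best at large degree, and McDiarmid and Skerman [13] proved that the maximum has order $d^{-1/2}$. The start of Lemma 4.4 is a variant of their lower bound. Theorem 4.6 shows that no bounded number can be the exact count in the giant component, although it does not contradict a prediction about the large clusters. The splitting of large communities is also discussed in [11]. Louf, McDiarmid and Skerman [12] determine exactly when a connected component is split, but not into how many pieces.

Two of our arguments adapt known ideas. The treatment of crowded nodes is a version of the core argument used for planted bisections [7]. Measuring the response of an optimum to a few new edges is the idea of the cavity method [2].

Some questions remain. We do not know whether Theorem 4.6 holds for every $d>1$, and its constant $C$ is far from sharp. For equal blocks, $c(1)$ tends to zero as $M_{\rm in}/M_{\rm out}\to1$. This suggests that the Erdős–Rényi graph has $n^{1-o(1)}$ clusters at every logarithmic degree, which we have not proved. Finally, random regular graphs have no tails, and it would be interesting to know whether their maximizers also have linearly many clusters.
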